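\documentclass[10pt,oneside,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\trn}{{\scriptscriptstyle\mathrm{T}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\lmin}{\lambda_{min}}
\newcommand{\svmin}{\sigma_{min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{Variable Selection with Gaussian Designs and Orthogonal Matching Pursuit: A Leave-One-Out Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Joseph's theorem on variable selection by Orthogonal Matching Pursuit (OMP), for correlated Gaussian designs and approximately sparse coefficient vectors. False discoveries and missed variables are both controlled by a single inequality, obtained by leaving out one column. The hypotheses, the threshold and the sample size are unchanged, constants included, and only three standard Gaussian tail bounds are quoted. The conclusion is stronger than the original one: the bound previously known for the average of the squared missed coefficients holds for each of them.
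\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe a random $n\times p$ matrix $X$ and a response
\begin{equation}\label{model}
Y = X\beta+\epsilon ,
\end{equation}
where $p$ may greatly exceed $n$. The unknown vector $\beta$ has $k$ large entries, whose positions we wish to find, and its other entries are small in $\ell_1$ norm. The main theorem of Joseph \cite[Theorem 2.4]{joseph} concerns Gaussian designs with weakly correlated columns. It says that, from order $k\log p$ observations, the OMP selects no small entry, and that the large entries it misses are small in mean square.

The idea of our proof is easiest to see when $X$ has i.i.d.\ $N(0,1)$ entries, $\epsilon\sim N(0,\sigma^2I)$ and $\beta$ is $k$-sparse. For every $j$, in the support or not, the vector
\[
X_j-(\beta_j/\sigma^2)\,\epsilon
\]
is uncorrelated with $Y$ and with the other columns, and so is independent of them. Until the OMP selects $j$, its residuals can be computed without $X_j$. The normalized residual $u$ is therefore nearly orthogonal to this vector, that is,
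\begin{equation}\label{idea}
X_j^\trn u\approx(\beta_j/\sigma^2)\,\epsilon^\trn u .
\end{equation}
If $\beta_j=0$, the left side is small and $j$ is not selected. In the other direction, when the algorithm stops, $u$ lies in the span of $\epsilon$ and the true columns, and has small inner products with those columns. So $|\epsilon^\trn u|$ is large, and (\ref{idea}) forces every unselected $\beta_j$ to be small.

The rest of this section recalls the algorithm and earlier work. Section \ref{sec:results} states the theorem. Section \ref{sec:proof} proves it using two lemmas, which are established in Section \ref{sec:lemmas}. The appendix lists the tail bounds.

\subsection{The Orthogonal Matching Pursuit algorithm}

We use the OMP \cite{pati} with the stopping rule of \cite{joseph}. Let $J=\{1,\dots,p\}$ and fix a threshold $\tau_1>0$. Begin with $d(0)=\emptyset$ and repeat the following for $i=0,1,\dots$
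\begin{itemize}
\item Let $R_i$ be the residual of the least squares fit of $Y$ on the columns in $d(i)$, and put $u_i=R_i/\|R_i\|$.
\item If $\|X^\trn u_i\|_\infty\le\tau_1$, stop and return $\hat S=d(i)$.
\item Otherwise form $d(i+1)$ by adding to $d(i)$ the index $j$ that maximizes $|X_j^\trn u_i|$.
\end{itemize}
For definiteness, ties go to the smallest index and a zero residual stops the algorithm. No index is chosen twice, since $R_i$ is orthogonal to the columns in $d(i)$.

\subsection{Related work}

Tropp and Gilbert \cite{troppgilbert} treated i.i.d.\ designs without noise. They introduced the comparison of the OMP with a run restricted to the true columns, and they bounded the inner products of those columns with the residual from below by a smallest singular value. We use both ideas. Fletcher and Rangan \cite{fletcher} sharpened that analysis and allowed noise, in an asymptotic regime of high signal-to-noise ratio. Fixed designs with noise are studied in \cite{zhang,caiwang,amiraz}, and an online variant in \cite{saad}.

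The only proof we know of the theorem considered here is that of \cite{joseph}, which has two separate halves. False discoveries are excluded by the restricted run, together with the conditional law of a column outside the target set. Missed variables are handled by adapting the fixed design analysis of Zhang \cite{zhang}. That half needs Zhang's lower bound on the progress of a greedy step, upper and lower bounds on sample eigenvalues, bounds on the norms of the effective noise and of the residuals, and an $\ell_\infty$ bound for the oracle least squares estimate. These yield an inequality with the norm of the missed coefficients on both sides, which is then solved (Lemmas 3.1, 3.2, 4.1, 5.1, B.1 and B.2 of \cite{joseph}).

Our observation is that the mechanism of the first half can be made to work for columns \emph{inside} the target set. Of the second half, only the lower eigenvalue bound is then needed. For columns outside the set, our Lemma \ref{lem:loo} and its use amount to Joseph's argument \cite[Lemma 4.2]{joseph} in other coordinates. Conditioning of this kind was used for the Lasso by Wainwright \cite{wainwright}. Leaving out a column, and decorrelating it by an inverse covariance matrix, are familiar from the debiased Lasso; see Javanmard and Montanari \cite{javanmard}. There the effect of deleting the column has to be estimated, whereas deleting an unselected column has no effect on the OMP. The $\ell_1$ estimate in Lemma \ref{lem:pop} is the usual coherence calculation, as in Tropp \cite{tropp}.

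\medskip
\noindent\textit{Notation:} Subscripts that are sets select columns, coordinates or submatrices. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the $j$th coordinate vector, $\svmin$ for the smallest singular value, $\sd$ for the standard deviation, and $t_+=\max\{t,0\}$.

\section{Results}\label{sec:results}

The assumptions and constants below are those of \cite[Theorem 2.4]{joseph}. Let $p\ge2$ and $\sigma>0$. The rows of $X$ are i.i.d.\ $N_p(0,\Sigma)$, where $\Sigma$ has unit diagonal, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. For a constant $\nu\ge0$, put
\[
\mu_n=\sqrt{(2\log p)/n},\qquad S=\{j:|\beta_j|>\sigma\nu\mu_n\},\qquad k=|S|,
\]
and let $\bar k\ge\max\{k,1\}$. We assume that, for some $0\le\omega<1$ and $\eta\ge0$,
\begin{equation}\label{assume}
\gamma:=\max_{j\ne l}|\Sigma_{jl}|\le\frac{\omega}{2\bar k}
\qquad\text{and}\qquad
\|\beta_{S^c}\|_1\le\sigma\eta\mu_n .
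\end{equation}
Write
\[
\bar\eta=\eta/\bar k,\quad \tilde\nu_1=\omega\bar\eta,\quad \nu_1=\nu+\tilde\nu_1,\quad s=1-\omega/2,\quad \kappa=1+\bar k^{-1/2}.
\]
Given $a>0$, the threshold is
\begin{equation}\label{threshold}
\tau_1=\rho\tau,\qquad\text{where}\quad \tau=\sqrt{2(1+a)\log p},\quad \rho=\frac{1+\kappa\nu_1}{1-\omega}.
\end{equation}
As in \cite{joseph}, we require $h=\sqrt{k/n}+\mu_n<1$. The sample size involves the following quantities, in which $s_{max}=1+\omega/2$:
\begin{gather*}
\lmin=s(1-h)^2,\qquad \lambda_{max}=s_{max}(1+h)^2,\qquad
\lambda=\kappa^2(1+s_{max}^2\tilde\nu_1^2+\nu_1\bar\eta),\\
r_1=\frac{\max\{\lambda_{max},\lambda\}}{\lmin^3},\qquad
r_2=(1-\omega)\left(\tilde\nu_1+\sqrt{\frac{1+\nu_1\bar\eta}{\lmin}}\right)+\sqrt{r_1}.
\end{gather*}
Finally, let $f(\delta)=(1-1/\sqrt{1+\delta})^{-2}$ and $\pi_0=\sqrt{2/\pi}/(\tau p^a)$, and let $\hat F=S-\hat S$ be the set of missed indices.

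\begin{thm}\label{thm:main}
Assume (\ref{assume}), and run the OMP with threshold (\ref{threshold}). Let $\alpha,\delta>0$ and
\begin{equation}\label{samplesize}
n\ge\xi\,\bar k\tau_1^2,\qquad\text{where}\quad
\xi=\max\left\{(1+\delta)r_1,\ \frac{\sigma^2r_2^2f(\delta)}{\bar k\alpha}\right\}.
\end{equation}
If $k\ge1$, then outside an event of probability at most $2/p+(k+1)\pi_0$,
\begin{equation}\label{conclusion}
\hat S\subseteq S\qquad\text{and}\qquad \beta_j^2\le\alpha\quad\text{for every } j\in\hat F .
\end{equation}
In particular $\sum_{j\in\hat F}\beta_j^2\le\alpha|\hat F|$, and $\hat S=S$ if $\beta_j^2>\alpha$ throughout $S$.

If $k=0$, then $\hat S=\emptyset$ outside an event of probability at most $1/p+\pi_0$.
\end{thm}

This contains \cite[Theorem 2.4]{joseph}. For $k\ge1$, that theorem asserts $\hat S\subseteq S$ and the bound on the sum, with the larger failure probability $4/p+(k+1+k/p)\pi_0$. For $k=0$ the two statements agree.

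\begin{cor}\label{cor:noise}
Assume (\ref{assume}), use the threshold (\ref{threshold}), and put $r=2r_2\rho\sqrt{1+a}$. If $n\ge4r_1\bar k\tau_1^2$, then with the probability given in Theorem \ref{thm:main},
\[
\{j:|\beta_j|>r\sigma\mu_n\}\subseteq\hat S\subseteq S .
\]
\end{cor}

Corollary 2.5 of \cite{joseph} assumes $n\ge16r_2^2\bar k\tau_1^2$ and guarantees the selection of coefficients above $r\sigma\sqrt k\,\mu_n$. It reaches the level $r\sigma\mu_n$ only when all the coefficients in $S$ exceed that level. The coordinatewise bound in (\ref{conclusion}) removes this restriction.

\section{Proof of results in Section \ref{sec:results}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\lmin\le s\le1$, the definition of $r_1$ gives
\begin{equation}\label{rone}
r_1\ \ge\ \frac{\kappa^2(1+\nu_1\bar\eta)}{s^2\lmin}\ \ge\ \frac{\kappa^2}{\lmin}\ \ge\ 1 .
\end{equation}
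Also $(1-\omega)\tau_1\ge\tau\ge\sqrt n\mu_n>1$, so (\ref{samplesize}) implies $n>k$ and $\bar k\mu_n^2\le1$. By Gershgorin's theorem, principal submatrices of $\Sigma$ of order at most $k+1$ have all eigenvalues at least $1-k\gamma\ge s$.

Let $(x,y)$ denote a generic row of $[X:Y]$. Write
\[
y=\mathrm E[y\mid x_S]+\ts w,
\]
where $\ts>0$ and $w$ is standard normal and independent of $x_S$. Let $W\in\Rbb^n$ collect the values of $w$ in the $n$ rows. For $j\in J$, let $q_j\in\Rbb^p$ be the vector supported on $S\cup\{j\}$ for which $\Sigma q_j$ agrees with $e_j$ on $S\cup\{j\}$. Put
\[
\theta_j=\Cov(q_j^\trn x,\,y)=q_j^\trn\Sigma\beta .
\]
In the example of the introduction, $q_j=e_j$, $\theta_j=\beta_j$ and $\ts=\sigma$. The first lemma says that these equalities remain approximately true. The second is the precise form of (\ref{idea}). Both are proved in Section \ref{sec:lemmas}.

\begin{lem}\label{lem:pop}
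We have $\sigma^2\le\ts^2\le\sigma^2(1+\nu_1\bar\eta)$ and, for every $j\in J$,
\[
\|q_j\|_1\le\frac1s,\qquad \|q_j-e_j\|_1\le\frac{\omega}{2s},\qquad
\sd(q_j^\trn x)\le1+\frac\gamma s,\qquad |\theta_j-\beta_j|\le\sigma\tilde\nu_1\mu_n .
\]
\end{lem}

\begin{lem}\label{lem:loo}
Outside an event of probability at most $(k+1)\pi_0$, the following holds. For every $j\in J$ and every step $i$ with $d(i)\subseteq S-\{j\}$,
\begin{equation}\label{key}
\left|q_j^\trn X^\trn u_i-\frac{\theta_j}{\ts}\,W^\trn u_i\right|
\le\tau\left(1+\frac\gamma s+\frac{|\theta_j|}{\ts}\,\mathbf 1_{\{j\in S\}}\right).
\end{equation}
\end{lem}

We work on the event of Lemma \ref{lem:loo}.

\medskip
\noindent\textit{No false discoveries.} By (\ref{tailnorm}), except with probability $1/p$ we have $\|W\|\le\sqrt n(1+\mu_n)\le\kappa\sqrt n$. Suppose that some index outside $S$ is selected. Let $j$ be the first, let $u$ be the normalized residual from which it is chosen, and put $M=|X_j^\trn u|=\|X^\trn u\|_\infty>\tau_1$. By Lemma \ref{lem:pop},
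\[
|q_j^\trn X^\trn u|\ge\Big(1-\frac{\omega}{2s}\Big)M=\frac{1-\omega}{s}\,M .
\]
On the other hand, $|\theta_j|/\ts\le\nu_1\mu_n\le\nu_1\tau/\sqrt n$ and $1+\gamma/s\le1/s$, so (\ref{key}) gives
\[
|q_j^\trn X^\trn u|\le\kappa\nu_1\tau+\frac\tau s\le\frac{1-\omega}{s}\,\tau_1 .
\]
This contradicts $M>\tau_1$. Hence $\hat S\subseteq S$, which settles the case $k=0$.

\medskip
\noindent\textit{The last residual is aligned with $W$.} Let $k\ge1$, so that $\sqrt{k+1}\le\sqrt k+1/2$. The matrix $A=[X_S:W]$ has i.i.d.\ centered Gaussian rows with covariance $\mathrm{diag}(\Sigma_{SS},1)\succeq sI$. By (\ref{tailsing}), except with probability $1/p$,
\[
\svmin(A)\ge\sqrt s\,\big(\sqrt n-\sqrt{k+1}-\sqrt n\mu_n\big)\ge\sqrt{n\lmin}-1/2 .
\]
Now let $u$ be the normalized residual at which the algorithm stops. Since $\hat S\subseteq S$, it is a unit vector in the column space of $A$. The first $k$ coordinates of $A^\trn u$ are at most $\tau_1$ in magnitude. Therefore
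\[
\svmin(A)\le\|A^\trn u\|\le\tau_1\sqrt{k+1}+\big(|W^\trn u|-\tau_1\big)_+ .
\]
By (\ref{samplesize}) and (\ref{rone}),
\[
\tau_1\sqrt{k+1}+1/2\le\tau_1(\sqrt k+1)\le\kappa\tau_1\sqrt{\bar k}\le\sqrt{n\lmin/(1+\delta)} .
\]
The last three displays show that the positive part is non-zero, and that
\begin{equation}\label{aligned}
|W^\trn u|-\tau_1\ge\sqrt{n\lmin/f(\delta)} .
\end{equation}

\medskip
\noindent\textit{Every missed coefficient is small.} Let $j\in\hat F$. Then $\hat S\subseteq S-\{j\}$, so (\ref{key}) applies to this same $u$. The stopping rule gives $|q_j^\trn X^\trn u|\le\|q_j\|_1\tau_1\le\tau_1/s$. Hence
\[
\frac{|\theta_j|}{\ts}\big(|W^\trn u|-\tau\big)\le\frac{\tau_1}{s}+\tau\Big(1+\frac\gamma s\Big)\le\Big(1-\omega+\frac\kappa s\Big)\tau_1 ,
\]
where we used $\tau\le(1-\omega)\tau_1$ and $1+\gamma\le\kappa$. Combine this with (\ref{aligned}), Lemma \ref{lem:pop} and $\mu_n\le(1-\omega)\tau_1\sqrt{f(\delta)/n}$ to get
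\begin{align*}
|\beta_j|\le\sigma\tilde\nu_1\mu_n+|\theta_j|
&\le\sigma\tau_1\sqrt{\frac{f(\delta)}n}\left[(1-\omega)\tilde\nu_1+\Big(1-\omega+\frac\kappa s\Big)\sqrt{\frac{1+\nu_1\bar\eta}{\lmin}}\,\right]\\
&\le\sigma\tau_1r_2\sqrt{f(\delta)/n}\ \le\ \sqrt\alpha .
\end{align*}
The last line uses (\ref{rone}) and then (\ref{samplesize}). The three excluded events have total probability at most $2/p+(k+1)\pi_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Choose $\delta=3$ and $\alpha=(r\sigma\mu_n)^2=4\sigma^2r_2^2\tau_1^2/n$. Since $f(3)=4$, condition (\ref{samplesize}) holds. An index with $|\beta_j|>r\sigma\mu_n$ lies in $S$, because $r\ge\rho\ge\nu$, and by (\ref{conclusion}) it does not lie in $\hat F$.
\end{proof}

\section{Proof of results from Section \ref{sec:proof}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
The noise is independent of $x$, so $\ts^2\ge\sigma^2$. Since conditional expectation minimizes mean square error,
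\[
\ts^2\le\Var(y-x_S^\trn\beta_S)\le\sigma^2+\|\beta_{S^c}\|_1\big(\|\beta_{S^c}\|_\infty+\gamma\|\beta_{S^c}\|_1\big)\le\sigma^2(1+\nu_1\eta\mu_n^2),
\]
and $\eta\mu_n^2\le\bar\eta$.

Put $U=S\cup\{j\}$. On $U$ we have $q_j-e_j=-(\Sigma-I)q_j$, and each column of $\Sigma_{UU}-I$ has $\ell_1$ norm at most $k\gamma\le\omega/2$. Thus $\|q_j-e_j\|_1\le(\omega/2)\|q_j\|_1$, which gives both $\ell_1$ bounds. It follows that every entry of $(\Sigma-I)q_j$ has magnitude at most $\gamma/s$. Hence $\Var(q_j^\trn x)=q_j^\trn e_j\le1+\gamma/s$, and the same number bounds the standard deviation. Finally, as $s\ge1/2$,
\[
|\theta_j-\beta_j|=\Big|\sum_{l\notin U}(\Sigma q_j)_l\,\beta_l\Big|\le2\gamma\|\beta_{S^c}\|_1\le\sigma\tilde\nu_1\mu_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loo}]
Fix $j$, and put $T=S-\{j\}$ and $z=q_j^\trn x-(\theta_j/\ts)w$. Both $q_j^\trn x$ and $w$ are uncorrelated with $x_T$, and $\Cov(z,y)=\theta_j-(\theta_j/\ts)\ts=0$. All these variables are jointly Gaussian, so
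\[
Z=Xq_j-(\theta_j/\ts)W\sim N(0,\Var(z)I_n)\quad\text{is independent of }[X_T:Y].
\]
By the triangle inequality, $\sd(z)\le\sd(q_j^\trn x)+|\theta_j|/\ts$. If $j\notin S$, then $w$ is a function of $(x_T,y)$ and so is independent of $z$, which gives $\sd(z)\le\sd(q_j^\trn x)$. In both cases, by Lemma \ref{lem:pop}, $\tau\sd(z)$ is at most the right side of (\ref{key}).

Run the OMP with response $Y$ and threshold $\tau_1$, using only the columns in $T$. This produces at most $k+1$ residuals, which are almost surely non-zero because $n>k$. Each normalized residual $u$ is a function of $[X_T:Y]$, so conditionally on that matrix $Z^\trn u\sim N(0,\Var(z))$. By (\ref{tailnormal}), the probability that $|Z^\trn u|>\tau\sd(z)$ for one of them is at most $(k+1)\pi_0/p$.

As long as the run on all columns has selected only indices in $T$, the run on $T$ makes the same selections, since a maximizer over $J$ that lies in $T$ is a maximizer over $T$. So every $u_i$ with $d(i)\subseteq T$ is among the vectors just considered. A union bound over the $p$ values of $j$ finishes the proof.
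\end{proof}

\section{Conclusion}

For Gaussian designs, inequality (\ref{key}) controls both kinds of selection error of the OMP. It replaces the analysis of the greedy steps and of the least squares estimate, and it bounds the missed coefficients one at a time.

The proof uses normality to pass from zero correlation to independence. It therefore does not cover the separate result for sub-Gaussian designs in \cite[Theorem 2.1]{joseph}. We have also not revisited the oracle inequalities of that paper.

\appendix
\section{Tail bounds}

Let $g$, $W$ and $G$ be a scalar, an $n$-vector and an $n\times m$ matrix with $m\le n$, each with i.i.d.\ $N(0,1)$ entries. For every $t>0$,
\begin{align}
\PP(|g|>t)&\le\sqrt{2/\pi}\;t^{-1}e^{-t^2/2},\label{tailnormal}\\
\PP(\|W\|>\sqrt n+t)&\le e^{-t^2/2},\label{tailnorm}\\
\PP(\svmin(G)<\sqrt n-\sqrt m-t)&\le e^{-t^2/2}.\label{tailsing}
\end{align}
The first is Mills' inequality, the second is Gaussian concentration for the norm, and the third is \cite[Theorem II.13]{davidson}. We apply (\ref{tailnormal}) with $t=\tau$, and the other two with $t=\sqrt n\mu_n$, for which $e^{-t^2/2}=1/p$. All three are also used in \cite{joseph}.

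\end{document}
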